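# On the cost of ranking memory states in decision problems with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-type investment problem of Basu and Chatterjee (2015), the memory states of an optimal automaton can be placed on one scale, with higher states leading to more investment under every type. We show that this cannot be extended to three types, even approximately, even with binary payoffs and with no bound on the number of states. For the discount factor $1-1/T$ with $T$ large, we give three equally likely coins for which the regret of every ranked automaton exceeds the Bayesian regret by a factor of order at least $T^{1/3}/\log T$. The exponent is sharp among three-type problems with monotone likelihood ratios whose stakes are within a factor $T$ of each other. We also construct problems with $K$ coins and a very pessimistic prior in which, up to an arbitrarily small error, a Bayesian earns any prescribed fraction $v$ of the full information value and the best ranked automata earn $v^{K-1}$.

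## 1 Introduction

A decision maker with bounded memory is often pictured as moving along a scale of confidence. Good news moves him up, bad news moves him down, and he acts when he is high enough. With two states of the world, or *types*, this picture is a conclusion of the theory. Basu and Chatterjee (2015) [1] show in an investment problem that some optimal automaton wastes no memory states. This orders the states by their continuation values, and their staircase description of optimal transitions rests on that order.

It is natural to expect the order to survive with more types, provided that they have monotone likelihood ratios. If the signals are coin tosses, everyone agrees on what good news is, and at each date the Bayesian rule is a cutoff in the number of heads. The present paper shows that this expectation is wrong and measures by how much. We call an automaton *ranked* if its states can be ordered so that a higher state leads to weakly more discounted investment under every type. The class includes all automata with monotone decisions and stochastically monotone transitions. Our lower bounds allow randomization and any finite number of states.

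We first consider three types and measure performance by regret relative to full information. Let $T=1/(1-\delta)$, where $\delta$ is the discount factor. For large $T$, we give three equally likely coins for which ranking multiplies the least possible regret by at least a constant times $T^{1/3}/\log T$ (Proposition 1). Conversely, take any three-type problem with monotone likelihood ratios in which the stakes, that is, the prior-weighted absolute mean payoffs, are within a factor $T$ of each other. There a factor of order $T^{1/3}\log T$ can be achieved (Proposition 2).

We then allow $K$ types and measure performance by value. Roughly, when the bad coins lie at very different distances from the good one, a ranked automaton can gather evidence against only one of them at a time. A Bayesian uses each toss against all of them. With a very pessimistic prior this turns a fraction $v$ of the full information value into $v^{K-1}$, up to an arbitrarily small error (Proposition 3). For large $K$, an unrestricted finite automaton can therefore earn nearly everything while every ranked automaton earns nearly nothing.

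**Related Literature:**

The ordering of memory states goes back to Hellman and Cover (1970) [6]. The results closest to ours are those of Wilson (2014) [12] and Propositions 7, 9 and 14 of [1], all for two types. Wu, Wang and Deng (2026) [13, Lemma C.1] obtain a costless monotone reduction for binary tests whose transitions may depend on the date. Compte and Postlewaite (2012) [3] take a line of mental states as a model of belief formation.

With many types, two classical results favor ordered rules. Karlin and Rubin (1956) [7] show that monotone procedures suffice in static monotone decision problems. Leighton and Rivest (1986) [8] show that a chain of states on a line estimates the bias of a coin with the optimal order of long-run error. Leung [9] studies automata with many types, and Berg, Ordentlich and Shayevitz [2] survey the statistical literature. The lower bounds there come from a shortage of memory. We know of no earlier bound on the cost of the ordering itself.

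Several of our tools are standard. The counters below are the cumulative sum schemes of Page (1954) [10]. The envelope of the continuation values of an automaton is familiar from work on finite state controllers (Hansen (1998) [5]). Cutting a path at its record dates comes from the theory of random walks (Feller (1971) [4, Chapter XII]).

## 2 Investment Problem

A type $\theta$ is drawn from a finite set according to a prior $\pi$ with full support. Payoffs $x_0,x_1,\dots$ are then drawn independently from a distribution $f_\theta$ on a finite set $X\subset\mathbb R$. The $f_\theta$ are distinct, have full support, and have nonzero means $\mu_\theta$. At each date the agent first decides whether to invest and then observes the payoff, which he receives only if he invested. He discounts by $\delta\in(0,1)$, and $T=1/(1-\delta)$.

A type is *good* if $\mu_\theta>0$ and *bad* otherwise. Its *stake* is $w_\theta=\pi_\theta|\mu_\theta|$. The problem has *monotone likelihood ratios* if the types can be ordered so that $f_\theta/f_{\theta'}$ is nondecreasing whenever $\theta$ is above $\theta'$. This implies first order stochastic dominance, and it is automatic when $|X|=2$. We write $P_\theta$ and $\mathbb E_\theta$ for probability and expectation under $\theta$.

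### 2.1 Finite state automaton

An automaton $\tau=\langle M,X,\sigma,d,i_0\rangle$ has a finite set of states $M$, a transition function $\sigma:M\times X\to\Delta(M)$, a probability of investing $d:M\to[0,1]$, and an initial state $i_0$. States that are never reached are deleted. Let $u_\theta(i)\in[0,T]$ be the expected discounted number of investments from state $i$ under $\theta$. Then

$$u_\theta(i)=d(i)+\delta\sum_{x,k}f_\theta(x)\,\sigma(i,x)(k)\,u_\theta(k).\tag{1}$$

The value of $\tau$ is $V(\tau)=T^{-1}\sum_\theta\pi_\theta\mu_\theta u_\theta(i_0)$. An agent who knew the type would get $\bar V=\sum_{\theta\text{ good}}w_\theta$. The *regret* of $\tau$ is

$$R(\tau)=T(\bar V-V(\tau))=\sum_{\theta\text{ good}}w_\theta\,(T-u_\theta(i_0))+\sum_{\theta\text{ bad}}w_\theta\,u_\theta(i_0).$$

A Bayesian with unbounded memory has value $V^*$ and regret

$$R^*=\sum_{t\ge0}\delta^t\sum_{h\in X^t}\min\Big\{\sum_{\theta\text{ good}}w_\theta P_\theta(h),\ \sum_{\theta\text{ bad}}w_\theta P_\theta(h)\Big\}.\tag{2}$$

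An automaton can store the history up to any fixed date, so $\sup_\tau V(\tau)=V^*$.

### 2.2 Ranked automata

**Definition**: An automaton is *ranked* if its states can be numbered so that $u_\theta$ is nondecreasing for every $\theta$. It is *monotone* if they can be numbered so that $d$ is nondecreasing and, for each $x$, $\sigma(i,x)$ is nondecreasing in $i$ in the sense of first order stochastic dominance.

Iterating (1) from zero shows that monotone automata are ranked. Let $V^{\rm rk}$ be the supremum of $V$, and $R^{\rm rk}$ the infimum of $R$, over ranked automata of all sizes.

With one good type $0$ and one bad type $1$, the no wastage condition of [1] says that the pairs $(\mu_0u_0(i),\mu_1u_1(i))$ are distinct and that none dominates another. Since $\mu_0>0>\mu_1$, such an automaton is ranked. Proposition 9 of [1] therefore gives $V^{\rm rk}=V^*$ with two types.

### 2.3 Counters

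A *counter* with score $y:X\to\mathbb R$ and height $H>0$ starts at $z=0$, moves from $z$ to $\max\{0,z+y(x)\}$, and *finishes* when $z\ge H$. Call a date *exposed* if some block of consecutive earlier payoffs has total score at least $H$. No copy of the counter, whenever it was started, can have finished by a date that is not exposed.

**Lemma 1**:

1. If $\mathbb E_\theta y>0$, the expected time to finish under $\theta$ is at most $(H+\max y)/\mathbb E_\theta y$.
2. If $\gamma>0$ and $\mathbb E_\theta e^{\gamma y}\le1$, the expected discounted number of exposed dates under $\theta$ is at most $T^2e^{-\gamma H}$.

**Proof**: The counter is never below the random walk with the same increments, so Wald's identity gives the first claim. From any starting date, the exponential of $\gamma$ times the accumulated score is a nonnegative supermartingale. It reaches $e^{\gamma H}$ with probability at most $e^{-\gamma H}$. Hence date $t$ is exposed with probability at most $te^{-\gamma H}$, and $\sum_t t\delta^t\le T^2$. □

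We always round scores down to a fine lattice, so that a counter has finitely many states. This preserves the second bound and raises the first by a factor arbitrarily close to one. Counters may be placed in series, each starting when the previous one finishes, with an absorbing state at the end. If the action changes only once along the series, the resulting automaton is monotone.

## 3 Limits to ranking with three types

All implied constants in this section are absolute. For distributions $P,Q$ with affinity $\beta=\sum\sqrt{PQ}$ and total variation distance $\mathrm{TV}$, we use Le Cam's inequalities [11, Lemma 2.3]:

$$\sum\min\{P,Q\}\ge\beta^2/2,\qquad \beta^2\le1-\mathrm{TV}^2.\tag{3}$$

Also $\sum\min\{P,Q\}\le\beta$, and the affinity of $t$ independent draws is $\beta^t$.

### 3.1 Three equally likely coins

Let $g=T^{-1/3}$ and $X=\{-1,1\}$. The types $0,1,2$ are equally likely, with $f_\theta(x)=(1+\mu_\theta x)/2$ and

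$$\mu_0=g,\qquad\mu_1=-g^3,\qquad\mu_2=-\tfrac12.$$

A Bayesian waits briefly to rule out the very bad coin. He then invests, and withdraws much later if the slightly bad coin is revealed. Just before withdrawing he is still investing, although under type 1 he has less investment ahead of him than at the start. A ranked automaton must place such a state below its initial state, and must then be too willing to invest under type 2 at the start.

**Proposition 1**: For all sufficiently large $T$, in this problem:

1. Some deterministic automaton with at most $T^2$ states has regret $O(T^{-1/3}\log T)$.
2. Every ranked automaton has regret at least $1/1200$.

We need a preliminary result. Let $\Lambda_t=\prod_{s<t}f_1(x_s)/f_0(x_s)$, which is a martingale with mean one under $P_0$.

**Lemma 2**: The following holds for large $T$ and all $\lambda,k>0$. Suppose that $\varphi\ge0$ on $(0,2\lambda]$ and that $\varphi(y)\ge k+\delta\,\mathbb E_0\varphi(y\Lambda_1)$ for $y\in[\lambda/2,3\lambda/2]$. Then $\varphi(\lambda)\ge k/(50g^2)$.

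**Proof**: For large $T$, each factor of $\Lambda_t$ is at most $4/3$ and has variance $(g+g^3)^2/(1-g^2)\le2g^2$. Let $n=\lfloor1/(20g^2)\rfloor$, and let $\zeta$ be the first date with $|\Lambda_t-1|>1/2$. The variance of $\Lambda_n$ is at most $e^{1/10}-1<1/8$, so Kolmogorov's inequality gives $P_0(\zeta>n)\ge1/2$.

Iterate the assumed inequality up to $\zeta\wedge n$. The terminal term is nonnegative because $\Lambda_{\zeta\wedge n}\le2$. Hence $\varphi(\lambda)\ge kn\delta^n/2$. Finally, $g^2n\delta^n\to1/20$ as $T\to\infty$. □

**Proof of Proposition 1**: By (3), the affinity of $f_0$ with $f_1$ is at most $e^{-g^2/8}$, and its affinity with $f_2$ is at most $e^{-1/32}$. Since $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for nonnegative numbers, the inner sum in (2) is at most

$$\min\{g^3,e^{-g^2t/8}\}+\min\{g,e^{-t/32}\}.\tag{4}$$

The sum of (4) over $t$ is $O(g\log T)$. Consider the automaton that records the date and the number of positive payoffs up to date $N=\lceil16g^{-2}\log T\rceil$. It acts as the Bayesian does, and repeats its date $N$ action forever. It has at most $T^2$ states. Each date after $N$ contributes at most $2T^{-2}$ before discounting, by (4). This proves the first part.

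Now let $\tau$ be ranked. Put $b=T-u_0$ and $c=u_1$, and let $b_0,c_0$ be their values at $i_0$. Suppose that

$$3R(\tau)=gb_0+g^3c_0+\tfrac12u_2(i_0)<\tfrac1{400}.\tag{5}$$

Then $c_0<T/2$ and $u_2(i_0)<1/2$. For $y>0$ define $J(y)=\min_i\{b(i)+yc(i)\}\ge0$. If $i$ attains the minimum, (1) gives

$$\begin{aligned}J(y)&=1-d(i)+yd(i)+\delta\sum_{x,k}f_0(x)\sigma(i,x)(k)\Big[b(k)+y\frac{f_1(x)}{f_0(x)}c(k)\Big]\\&\ge1-d(i)+yd(i)+\delta\,\mathbb E_0J(y\Lambda_1).\end{aligned}\tag{6}$$

There are two cases.

- **CASE 1**: $J(y)\ge yc_0$ for all $y\le2g$. Put $\varphi(y)=J(y)-yc_0$. For $y\in[g/2,3g/2]$ we have $1-d(i)+yd(i)\ge y$, so (6) gives
$$\varphi(y)\ge y(1-c_0/T)+\delta\,\mathbb E_0\varphi(y\Lambda_1)\ge g/4+\delta\,\mathbb E_0\varphi(y\Lambda_1).$$
Lemma 2 with $\lambda=g$ yields $b_0\ge\varphi(g)\ge1/(200g)$. This contradicts (5).

- **CASE 2**: $J(y)<yc_0$ for some $y\le2g$. Since $J(y)/y$ is nonincreasing, the same inequality holds for all $y\ge2g$. A minimizer $i$ at such a $y$ has $c(i)<c_0$, and so is ranked below $i_0$. Hence
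$$d(i)\le u_2(i)\le u_2(i_0)<1/2.$$
By (6), Lemma 2 applies to $J$ with $\lambda=4g$ and $k=1/2$. It yields $b_0+4gc_0\ge J(4g)\ge1/(100g^2)$. Thus $gb_0+g^3c_0\ge1/400$, which again contradicts (5). □

In particular, for large $T$ and any memory bound of at least $T^2$ states, no optimal automaton in this problem is ranked.

### 3.2 The exponent is sharp

**Proposition 2**: Consider any problem with three types and monotone likelihood ratios. Let $W$ be the ratio of the largest stake to the smallest. There is a monotone automaton $\tau$ with

$$R(\tau)=O\big(T^{1/3}(1+\log(TW))\big)\,R^*.$$

**Proof**: If all types are good or all are bad, one state gives zero regret. Otherwise the argument uses only the stakes and the likelihood ratio order. By interchanging the actions and reversing the orders if necessary, we may assume that the highest type $0$ is good, and that the middle type $1$ and the lowest type $2$ are bad. Rescale the stakes so that $w_0=1$.

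For $j=1,2$ let $\psi_j=(f_0-f_j)/(f_0+f_j)$. This is nondecreasing, with values in $[-1,1]$. Direct computation shows that for some $n_j\ge1$,

$$\mathbb E_0\psi_j=-\mathbb E_j\psi_j=1/n_j,\qquad\mathbb E_0\psi_j^2+\mathbb E_j\psi_j^2=2/n_j.$$

The affinity of $f_0$ and $f_j$ is $\beta_j=\frac12\sum_x(f_0+f_j)\sqrt{1-\psi_j^2}\ge1-1/n_j$. Therefore $1-\delta\beta_j^2\le1/T+2/n_j$, and (2) and (3) give

$$R^*\ge\tfrac16\min\{1,w_j\}\min\{T,n_j\},\qquad j=1,2.\tag{7}$$

All counters will have height $H=16\log(TW)$ and scores with $|y|\le3$. Put $L=H+3$. After rounding, a counter with $\mathbb E_\theta y>0$ finishes in expected time at most $2L/\mathbb E_\theta y$.

Call $y$ *safe* for $\theta$ if $\mathbb E_\theta e^{y/8}\le1$. By Lemma 1 and (7), mistakes under $\theta$ at the exposed dates of a safe score cost at most $W\cdot W^{-2}\le6R^*$. We omit these costs below. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that $\psi_j$ is safe for $j$ and that $-\psi_j$ is safe for $0$. By stochastic dominance, $\psi_1$ is also safe for $2$.

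- **CASE 1**: $n_j>T^{2/3}$ for some $j$. If $w_j\ge1$, never investing has regret $T\le6T^{1/3}R^*$. If $w_j<1$, type $j$ contributes at most $w_jT\le6T^{1/3}R^*$ under any rule. Let $k$ be the other bad type. If $w_k\ge1$, abstain until a $\psi_k$ counter finishes and invest thereafter. If $w_k<1$, invest until a $-\psi_k$ counter finishes and abstain thereafter. Types $0$ and $k$ then contribute at most $\min\{1,w_k\}\min\{T,2Ln_k\}\le12LR^*$.

In the remaining cases $n_1,n_2\le T^{2/3}$, so that $\min\{1,w_j\}\,n_j\le6R^*$.

- **CASE 2**: $w_1\ge1$. Abstain until a $\psi_1$ counter finishes and invest thereafter. The regret is at most $2Ln_1\le12LR^*$.

- **CASE 3**: $w_1<1$ and $w_2<1$. Invest until a counter with score
$$y=-\psi_1-n_1^{-1/2}(\psi_2-1/n_2)$$
finishes, and abstain thereafter. We have $\mathbb E_0y=-1/n_1$ and $\mathbb E_0y^2\le6/n_1$, so $y$ is safe for $0$. Stochastic dominance gives $\mathbb E_1y\ge1/n_1$ and $\mathbb E_2y\ge1/(n_2\sqrt{n_1})$. The regret is at most $2L(w_1n_1+w_2n_2\sqrt{n_1})\le24LT^{1/3}R^*$.

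- **CASE 4**: $w_1<1\le w_2$. Place three counters in series, with scores $\psi_1,\psi_2,\psi_1$, followed by an absorbing top state. Abstain in the first two counters and invest elsewhere. Start at the bottom of the second counter. Put $m=2L(2n_1+n_2)$ and $p=\sqrt{w_1}/(2m)$. At each date an independent alarm rings with probability $p$. It sends every state except the top to the bottom of the first counter. This automaton is monotone.

  Outside exposed dates, type 2 never leads to investment, and type 1 does so only until the first alarm. This costs at most $w_1/p=2m\sqrt{w_1}$.

  Under type 0, a climb to the top without alarms takes at most $m$ periods on average. It is therefore interrupted with probability at most $pm\le1/2$, and after an interruption the top is reached in at most $2m$ periods on average. The expected number of abstentions is at most $2Ln_2+2pm^2=2Ln_2+m\sqrt{w_1}$.

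  The regret is thus $O(Ln_2+Ln_1\sqrt{w_1})$. Here $n_2\le6R^*$, and $n_1\sqrt{w_1}\le\sqrt{n_1}\sqrt{(w_1n_1)n_2}\le6T^{1/3}R^*$. □

The problem of Section 3.1 has $W=T/2$ for large $T$. Hence we obtain the following.

**Corollary**: For large $T$, consider the three-type problems with monotone likelihood ratios and $W\le T$. The supremum of $R^{\rm rk}/R^*$ over these problems lies between constant multiples of $T^{1/3}/\log T$ and $T^{1/3}\log T$.

We do not know whether more types can raise this exponent.

## 4 Many types and the value of ranked automata

The loss in Proposition 1 is large relative to Bayesian regret, but it is a small fraction of the value. We now show that ranking can also destroy most of the value. The prior used here makes the bad types exponentially (in $T$) more likely than the good one.

**Proposition 3**: Let $K\ge2$, $v\in(0,1)$ and $\eta>0$. There is an investment problem with two payoffs, one good type and $K-1$ bad types such that

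$$\big|V^*/\bar V-v\big|<\eta\qquad\text{and}\qquad\big|V^{\rm rk}/\bar V-v^{K-1}\big|<\eta.$$

### 4.1 The coins

Put $r=K-1$ and fix $\epsilon\in(0,1/4]$. Each period produces a toss $\xi\in\{-1,1\}$. Type $0$ is a fair coin. For $j=1,\dots,r$, type $j$ gives $\xi$ probability $(1-g_j\xi)/2$, where $g_j=\epsilon^{2(K-j)}$. The payoff is $x=\xi+g_1/2$, so only type $0$ is good. Define

$$D_j=-\tfrac12\log(1-g_j^2),\qquad n=\lceil T\log(1/v)\rceil.$$

Choose the prior so that $w_j/w_0=e^{D_jn}$, and measure values in units of $\bar V=w_0$. Under type 0, a Bayesian gains $D_j$ units of log likelihood against type $j$ per toss on average. He therefore overcomes all the bad types at about date $n$. We let $\delta\to1$ with $\epsilon$ fixed.

### 4.2 One bad type at a time

For a ranked automaton, progress against type $j$ can be measured by the growth of $\log u_j$ at the highest state visited so far. We study this growth over one excursion below that state. The next lemma says that, up to a small error, progress comes only from dates at which the excursion has size comparable to $g_j^{-2}$. It is proved in the appendix.

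**Lemma 3**: Let $0<g\le\epsilon\le1/4$ and $D=-\frac12\log(1-g^2)$. Let $\xi_1,\xi_2,\dots$ be fair tosses adapted to a filtration $(\mathcal F_t)$, with $\xi_{t+1}$ independent of $\mathcal F_t$. Put $S_t=\xi_1+\dots+\xi_t$ and $Z_t=\max_{s\le t}(s+S_s^2)$. Let $Q_t\ge0$ be adapted, with

$$Q_0=1,\qquad\mathbb E[(1-g\xi_{t+1})Q_{t+1}\mid\mathcal F_t]\le Q_t.$$

Let $\ell\ge1$ be a bounded stopping time such that $Q_t\le1$ for $t<\ell$. Let $\nu$ count the dates $0\le t<\ell$ with $\epsilon^2\le g^2Z_t<\epsilon^{-2}$. Then, for an absolute constant $C_0$,

$$\mathbb E\log^+Q_\ell\le D\,\mathbb E[\nu+C_0\epsilon\ell]+\frac6\epsilon\,\mathbb E(1-Q_\ell)^+.$$

Take a ranked automaton with its states numbered in order. By full support, at each state the $u_\theta$ are either all positive or all zero. At states of the first kind define

$$\Phi(i)=\sum_{j=1}^r\frac{\log u_j(i)}{D_j}.$$

This function is nondecreasing. Let $i_t$ be the state at date $t$ and $i_t^*=\max_{s\le t}i_s$. Put

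$$A=\sum_j\frac1{D_j},\qquad N=\lceil6A/\epsilon^2\rceil,\qquad\epsilon'=(C_0r+2)\epsilon,\qquad\rho=\log\frac1\delta,\qquad a=\frac{\rho}{1+2\epsilon'}.$$

The first three quantities do not depend on $\delta$.

**Lemma 4**: For all $\delta$ close enough to one, depending only on $\epsilon$ and $r$, the following holds. Start any ranked automaton at any state $i$ where $\Phi$ is defined, and put $G=\Phi(i_N^*)-\Phi(i)\ge0$. Then $\mathbb E_0e^{aG}\le\delta^{-N}$.

**Proof**: Let $t_0=0$. While $t_k<N$, let $t_{k+1}$ be the first later date with a state above $i_{t_k}$, or $N$ if that comes first. Condition on the history at $t_k<N$, and put

$$\ell=t_{k+1}-t_k,\qquad Q^j_s=\delta^su_j(i_{t_k+s})/u_j(i_{t_k}).$$

By (1), $Q^j$ satisfies the conditional inequality of Lemma 3 with $g=g_j$. Since the automaton is ranked, $Q^j_s\le1$ for $s<\ell$, with the same $\ell$ for every $j$. The process $Z$ is also the same for every $j$. The intervals $[\epsilon^2g_j^{-2},\epsilon^{-2}g_j^{-2})$ are disjoint, so the corresponding counts satisfy

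$$\nu_1+\dots+\nu_r\le\ell.$$

Over this excursion, $\log u_j(i_t^*)$ increases by at most $\log^+Q^j_\ell+\rho\ell$. If $t_{k+1}<N$, then $Q^j_\ell\ge\delta^\ell$. Hence in all cases $(1-Q^j_\ell)^+\le\rho\ell+\mathbf 1\{t_{k+1}=N\}$.

Apply Lemma 3, divide by $D_j$, and sum over $j$ and over the excursions. Their lengths add up to $N$, and exactly one of them ends at $N$. For $\delta$ close to one this gives

$$\mathbb E_0G\le(1+C_0r\epsilon)N+A\Big[\Big(1+\frac6\epsilon\Big)\rho N+\frac6\epsilon\Big]\le(1+\epsilon')N.\tag{8}$$

We next bound the tail of $G$. Since $f_0\le2f_j$, for $\delta\ge1/2$ equation (1) gives $\mathbb E_0u_j(i_t)\le4^tu_j(i)$. Thus $\mathbb E_0u_j(i^*_N)\le4^{N+1}u_j(i)$. The inequality of arithmetic and geometric means, with weights $1/(AD_j)$, gives $\mathbb E_0e^{G/A}\le4^{N+1}$.

For $a\le1/(2A)$ we have

$$e^{aG}\le1+aG+\tfrac12a^2G^2e^{aG}\le1+aG+4a^2A^2e^{G/A}.$$

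Since $a\to0$ as $\delta\to1$, (8) now yields $\mathbb E_0e^{aG}\le1+a(1+2\epsilon')N=1+\rho N\le\delta^{-N}$ for $\delta$ close to one. □

### 4.3 The two values

**Proof of Proposition 3**: We proceed in three steps.

1. *The Bayesian value.* Let $\Lambda^j_t$ be the likelihood ratio of type $j$ to type $0$ after $t$ tosses. By (2),
$$V^*=(1-\delta)\sum_t\delta^t\,\mathbb E_0\Big(1-\sum_jw_j\Lambda^j_t\Big)^+.\tag{9}$$
At $t=\lfloor yT\rfloor$, the law of large numbers gives $T^{-1}\log(w_j\Lambda^j_t)\to D_j(\log(1/v)-y)$. So the expectation in (9) tends to zero for $y<\log(1/v)$ and to one for $y>\log(1/v)$. By dominated convergence, $V^*\to\int_{\log(1/v)}^\infty e^{-y}dy=v$.

2. *A bound for all ranked automata.* Let $\tau$ be ranked with $V(\tau)>0$. Then $0<w_ju_j(i_0)\le T$ for every $j$, so $\Phi(i_0)\le A\log T-rn$.

   The sequence $\delta^{kN}\exp(a\Phi(i^*_{kN}))$ is a supermartingale under $P_0$. Indeed, the increase of $\Phi(i^*_t)$ over a block of $N$ dates is at most the variable $G$ of Lemma 4 for the state at which the block begins. If that state has $u_0=0$, so do all later states, and there is no increase.

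   Let $\zeta$ be the first date with $d(i_\zeta)\ge1/T$. If $\zeta<\infty$, then $\Phi(i_\zeta)\ge-A\log T$. Optional stopping at $k=\lceil\zeta/N\rceil$ gives
$$V(\tau)\le\frac{u_0(i_0)}T\le\frac1T+\mathbb E_0\delta^\zeta\le\frac1T+\delta^{-N}T^{2aA}e^{-arn}.$$
The last expression does not depend on $\tau$ and converges to $v^{r/(1+2\epsilon')}$.

3. *A matching automaton.* Place $r$ counters in series and invest once all have finished. Counter $j$ has score $-\log(1-g_j\xi)$ and height $D_jn+2\log T$. Lemma 1 with $\gamma=1$ gives $w_ju_j(i_0)\le1$. Under type 0 the score has mean $D_j$, so with fine enough rounding the expected wait is at most $(1+\epsilon)rn+O(\log T)$. By Jensen's inequality the value is at least
$$\delta^{(1+\epsilon)rn+O(\log T)}-r/T\longrightarrow v^{(1+\epsilon)r}.$$

Choosing first $\epsilon$ small and then $\delta$ close to one completes the proof. □

**Corollary**: Let $\eta>0$. There is a problem with three coins in which $V^{\rm rk}<\eta V^*$. There is a problem with finitely many coins in which some automaton earns more than $(1-\eta)\bar V$, while every ranked automaton earns less than $\eta\bar V$.

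**Proof**: For the first claim take $K=3$ and $v$ small. For the second take $v$ close to one and then $K$ large. □

When there is one good type and every bad stake is much larger than $T$ times the good stake, no other payoff distributions can do more than double the exponent.

**Proposition 4**: Consider any problem with one good type $0$ and bad types $1,\dots,r$, in units where $w_0=1$. If every $w_j>1$, then

$$V^{\rm rk}\ge(V^*)^{2r}-T\sum_j1/w_j.$$

**Proof**: Let $\zeta_j$ be the first date at which the accumulated score $\log(f_0/f_j)$ strictly exceeds $\log w_j$. Formula (9) still holds, and gives $V^*\le\mathbb E_0\delta^{\zeta_j}$. Place in series counters with these scores and heights $2\log w_j$, and invest at the end. Counter $j$ finishes within two successive independent copies of $\zeta_j$, so $u_0(i_0)/T\ge(V^*)^{2r}$. Lemma 1 gives $w_ju_j(i_0)/T\le T/w_j$. Rounding costs arbitrarily little, since the passage times of the rounded scores converge pointwise to $\zeta_j$ as the mesh vanishes. □

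## 5 Appendix

### 5.1 Proof of Lemma 3

Implied constants are absolute. Put

$$\Lambda_t=\prod_{s=1}^t(1-g\xi_s),\qquad Y_t=\epsilon+(1-\epsilon)Q_t.$$

Then $\Lambda_t$ is a martingale and $\Lambda_tY_t$ is a supermartingale. Moreover $Y_0=1$, $Y_t\ge\epsilon$, and $Y_t\le1$ for $t<\ell$. Note that $g^2/2\le D\le g^2$. Define

$$\kappa=e^{6\epsilon},\qquad h(y)=\min\{\log y,\ \kappa\log y\}.$$

Let $\alpha$ and $\beta$ be the first dates at which $g^2Z_t\ge\epsilon^2$ and $g^2Z_t\ge\epsilon^{-2}$ respectively, each replaced by $\ell$ if that is smaller. Then $\nu=\beta-\alpha$. We follow $h(Y_t)$ through three stretches.

1. *Up to $\alpha$.* We have $Z_{\alpha-1}<\epsilon^2/g^2$ and $g\le\epsilon$. Hence $\alpha\le2\epsilon^2/g^2$ and $|S_\alpha|\le2\epsilon/g$. Now $\log\Lambda_t=-Dt-S_t\operatorname{artanh}g$ and $\operatorname{artanh}g\le16g/15$, so $|\log\Lambda_\alpha|\le3\epsilon$. That is, $e^{3\epsilon}\Lambda_\alpha\in[1,\kappa]$.

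   For every $c\in[1,\kappa]$ and $y>0$ we have $h(y)\le c(y-1)$. Optional stopping therefore gives
$$\mathbb Eh(Y_\alpha)\le e^{3\epsilon}\,\mathbb E[\Lambda_\alpha Y_\alpha-\Lambda_\alpha]\le0.$$

2. *From $\alpha$ to $\beta$.* Since $\mathbb E\log(1-g\xi_{t+1})=-D$, Jensen's inequality shows that $\log Y_t-Dt$ is a supermartingale. If $\alpha<\ell$, then $h(Y_\alpha)=\kappa\log Y_\alpha$ and $h(Y_\beta)\le\kappa\log Y_\beta$. If $\alpha=\ell$, then $\beta=\alpha$. Thus
$$\mathbb E[h(Y_\beta)-h(Y_\alpha)]\le\kappa\,\mathbb E[\log Y_\beta-\log Y_\alpha]\le\kappa D\,\mathbb E\nu.$$

3. *From $\beta$ to $\ell$.* Let $q=P(\beta<\ell)$. On this event $\beta+S_\beta^2\ge(\epsilon g)^{-2}$, while $\mathbb E[\beta+S_\beta^2]=2\,\mathbb E\beta\le2\,\mathbb E\ell$. Hence $q\le4\epsilon^2D\,\mathbb E\ell$.

   We have $\mathbb E(1-g\xi_{t+1})^{-1}=e^{2D}$. By the Cauchy–Schwarz inequality, on $\{t<\ell\}$,
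$$\mathbb E\big[\sqrt{Y_{t+1}}\mid\mathcal F_t\big]\le e^D\sqrt{Y_t}\le\sqrt{Y_t}+2D.$$
It follows that $\mathbb E[\sqrt{Y_\ell}\,;\beta<\ell]\le q+2D\,\mathbb E\ell$. Also $h(y)\le\log y\le2\epsilon\sqrt y+2\log(1/\epsilon)$ and $-h(Y_\beta)\le\kappa\log(1/\epsilon)$. Therefore
$$\mathbb E[h(Y_\ell)-h(Y_\beta)]\le2\epsilon(q+2D\,\mathbb E\ell)+(2+\kappa)q\log(1/\epsilon)=O(\epsilon)\,D\,\mathbb E\ell.$$

Adding the three bounds gives $\mathbb Eh(Y_\ell)\le\kappa D\,\mathbb E\nu+O(\epsilon)D\,\mathbb E\ell$.

It remains to return from $Y$ to $Q$. If $Q_\ell\ge1$, concavity gives $\log Y_\ell\ge(1-\epsilon)\log Q_\ell$. If $Q_\ell<1$, then $\log Y_\ell\ge-(1-Y_\ell)/Y_\ell\ge-(1-Q_\ell)/\epsilon$. So

$$h(Y_\ell)\ge(1-\epsilon)\log^+Q_\ell-\frac\kappa\epsilon(1-Q_\ell)^+.$$

The lemma follows because $\nu\le\ell$, and because $\kappa/(1-\epsilon)$ is both at most $6$ and equal to $1+O(\epsilon)$. □
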